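\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\newcommand\K{\mathbf{K}}
\newcommand\D{\mathbf{D}}
\newcommand\E{\mathbf{E}}
\newcommand\Out{\mathbf{Out}}
\newcommand\rr{\mathbf{r}}
\newcommand\IS{\{0,1\}^\infty}
\newcommand\lea{<^+}
\newcommand\gea{>^+}

\begin{document}
\title{The Outlier Theorem Under Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state of a dynamical system is an outlier if its randomness deficiency is large. We ask whether outliers can be prevented by a controller of unlimited power, who picks the initial state and then, at each step, one of finitely many computable measure preserving maps. For two basic systems, repeated halving of a sequence and the Bernoulli shift of a nonabelian free group driven without backtracking, a control signal admits a trajectory of bounded deficiency if and only if the signal is shift-complex. For halving, we determine the least attainable deficiency of every signal to logarithmic precision. For reversible systems in which coincidences of states have computable probability, all trajectories through infinitely many states have unbounded deficiency if and only if the system is amenable. For almost everywhere free actions of infinite groups with solvable word problem, the isoperimetric profile of the group gives the size of the forced outliers to logarithmic precision.
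\end{abstract}

\section{Introduction}
A sequence $\alpha\in\IS$ is an outlier for a computable measure $\mu$ when its randomness deficiency $\D(\alpha)=\sup_n\,(-\log\mu(\alpha[1..n])-\K(\alpha[1..n]))$ is large. Here $\K$ is prefix complexity. Epstein proved that sampling methods produce outliers \cite{Eps21}, and that ergodic systems with a computable nonatomic stationary measure do so from almost every initial state \cite{Eps22a}. He then treated non-ergodic systems \cite{Eps22b} and flows \cite{Eps23}. These results concern typical trajectories, or trajectories with little information about the halting sequence. We study what remains of the outlier theorem when the initial state is arbitrary and the system is steered by an arbitrary signal.

A \emph{system} consists of a computable nonatomic probability measure $\mu$ over $\IS$ and finitely many total computable $\mu$-preserving maps $T_s$, $s\in S$. A \emph{signal} $w$ is a finite or infinite sequence over $S$. Its \emph{trajectory} from $\alpha$ is $\alpha_0=\alpha$, $\alpha_i=T_{w[i]}\alpha_{i-1}$. The deficiency forced by $w$ is
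$$\Out(w)=\inf_\alpha\,\sup_i\,\D(\alpha_i).$$
We focus on two systems, both with the uniform measure. The \emph{halving system} has the maps
$$T_0\alpha=\alpha[2]\alpha[4]\alpha[6]\dots,\qquad T_1\alpha=\alpha[3]\alpha[5]\alpha[7]\dots,$$
and all of its signals are called admissible. In the \emph{free shift}, $S$ consists of the generators of a free group $\Gamma$ of finite rank at least 2, and their inverses. A state is a function $\alpha:\Gamma\to\IS$, coded as one sequence, and $(T_s\alpha)(g)=\alpha(sg)$. A signal is admissible if it is reduced, that is, no letter is followed by its inverse.

A sequence is \emph{shift-complex} if there are $\delta>0$ and $c$ such that each of its substrings $v$ has $\K(v)\geq\delta\|v\|-c$. Such sequences were constructed by Durand, Levin, and Shen \cite{DLS08}.

\medskip\noindent\textbf{Theorem A.} \textit{In the halving system and in the free shift, an infinite admissible signal $w$ has $\Out(w)<\infty$ if and only if $w$ is shift-complex.}\medskip

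Shift-complex sequences cannot be generated by probabilistic algorithms \cite{Rum11}, and they have infinite mutual information with the halting sequence \cite{BP16}. So in these systems a signal with finite information forces unbounded outliers from \emph{every} initial state. In the other direction, a signal need not be designed for the system. Every admissible shift-complex signal, however small its rate $\delta$, has a trajectory of bounded deficiency.

\subsection{Outlier Size}
The compressibility of a signal is $\rr(w)=\sup_v\log(1+\|v\|/\K(v))$, where $v$ ranges over the substrings of $w$. It is finite exactly when $w$ is shift-complex.

\medskip\noindent\textbf{Theorem B.} \textit{In the halving system, every finite or infinite signal $w$ with $\rr(w)<\infty$ has}
$$\Out(w)=\rr(w)\pm O(\log(\rr(w)+2)).$$

\subsection{Amenability}
We next ask which systems force outliers under all signals. A system is \emph{reversible} if each $T_s$ has an inverse among the maps of the system. It is \emph{decidable} if the probability that two given words lead from $\alpha$ to the same state is uniformly computable. A reversible system is \emph{amenable} if its orbit equivalence relation is amenable. Section \ref{sec:amen} gives an elementary form of this condition.

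\medskip\noindent\textbf{Theorem C.} \textit{In a decidable reversible system, every trajectory through infinitely many states has unbounded deficiency if and only if the system is amenable.}

\subsection{Group Actions}
Let $\Gamma$ be an infinite group with a finite symmetric generating set $S$. For finite $F\subset\Gamma$ let $\partial F=\{(g,s)\in F\times S:gs\notin F\}$. The isoperimetric profile is $\Phi(N)=\max_{1\leq|F|\leq N}|S||F|/|\partial F|$, and $L(N)=\lfloor\log\Phi(N)\rfloor$.

\medskip\noindent\textbf{Theorem D.} \textit{Let a system be an almost everywhere free action of $\Gamma$, and let $\Gamma$ have solvable word problem. Every trajectory with more than $N$ distinct states has a state with $\D\gea L(N)-\K(L(N))$. From each Martin-L\"of random $\alpha$ there is a trajectory through infinitely many states such that, for all $N$, its first $N$ distinct states have $\D\leq L(N)+c_\alpha$.}\medskip

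Consequently, the outliers met under optimal control of such an action have size $(\lambda+o(1))\log N$, where $\lambda$ can only be one of $1,\frac12,\frac13,\dots$ or $0$.

\subsection{Other Results}
The lower bound of Theorem B extends to all free systems, as defined in Section \ref{sec:conv}, with an additional slowly growing error term. The hardest part of the paper is the free shift case of Theorem A. It rests on Theorem \ref{thr:sparse}, a correlation bound for sparse factors of i.i.d.\ processes that holds along all but a few words. We also show that Theorem C is false without decidability.

Several tools come from earlier work. The random hitting set of Section \ref{sec:lower} follows \cite[Lemma 1]{Eps22a}, and the random labeling of prefixes is as in \cite{AW13}. The induction in Lemma \ref{lmm:surv} is modeled on the proof of the Lov\'asz local lemma. Constraining factors of i.i.d.\ processes by counting labelings of random graphs is the method of \cite{Bow10,BS18}, and random signed lifts are used as in \cite{BL06}. Lemma \ref{lmm:hit} is related to the hitting property of expander walks \cite{AKS87}; walks driven by weak sources are studied in \cite{DMOZ23}. The measure theoretic ideas behind Theorems C and D come from the percolation characterization of amenability by Benjamini, Lyons, Peres, and Schramm \cite{BLPS99}. What those two theorems add is the passage to the deficiencies along individual trajectories.

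\section{Conventions}\label{sec:conv}
Logarithms are to base 2. The length of a word $v$ is $\|v\|$, and substrings are contiguous and finite. We have $\K(v)\geq1$ for all $v$. The bracket $[W]$ is 1 if the statement $W$ holds and 0 otherwise, while for a number $n$, $[n]=\{1,\dots,n\}$. The relations $\lea$ and $\gea$ are inequalities up to an additive constant. Constants may depend on the system. The state reached from $\alpha$ by the word $v$ is $T_v\alpha$.

The sets $U_n=\{\alpha:\D(\alpha)>n\}$ are uniformly effectively open. We have $\int2^{\D}d\mu\leq1$, so $\mu(U_n)\leq2^{-n}$. The function $\D$ is bounded below, and is finite exactly on the Martin-L\"of random sequences. By a theorem of G\'acs \cite{Gac21}, every nonnegative lower semicomputable $f$ with a finite integral has $\log f\lea\D$. Applying this to $f(\alpha)=\sum_i2^{n_i-\K(i)}[\alpha\in V_i]$ gives the following.

\begin{prp}\label{prp:test}
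Suppose an integer $n_i$ and an effectively open set $V_i$ with $\mu(V_i)\leq2^{-n_i}$ can be computed from each $i$ in an enumerable set. Then $\D\gea n_i-\K(i)$ on $V_i$.
\end{prp}

A system is \emph{free} if it comes with a decidable set of \emph{admissible} words, closed under substrings, such that almost every trajectory of each admissible word has pairwise distinct states. A signal is admissible if its substrings are. The halving system and the free shift are free. In a free system the trajectory of an admissible signal from a random state never repeats a state, since each repetition defines an effectively closed null set.

For a Borel set $U$, let $Z_U(v)$ be the measure of the set of $\alpha$ whose trajectory $\alpha_0,\dots,\alpha_{\|v\|}$ under $v$ avoids $U$.

\section{Compressible Signals}\label{sec:lower}
A random set of small measure meets all but an exponentially small fraction of the trajectories of a word. If the word is simple, the remaining initial states are themselves outliers.

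\begin{thr}\label{thr:lower}
In a free system, let $v$ be a substring of an admissible signal $w$, let $J\geq\|v\|$ be an integer, and let $r=\log(1+\|v\|/\K(v))$. Then
$$\Out(w)>r-\K(J)-O(\log(r+2)).$$
In the halving system and the free shift, the term $\K(J)$ can be omitted.
\end{thr}
\begin{proof}
Given $j\geq1$ and $J$, we first find a clopen set $A$ with
\begin{equation}\label{eq:hash}
\mu(A)<2^{1-j},\qquad Z_A(u)<2^{1-2^{-j}\|u\|}\ \text{ for all admissible $u$ with }\|u\|\leq J.
\end{equation}
Put the cylinder of each $m$-bit string into $A$ independently with probability $2^{-j}$. As $m\to\infty$, the probability that two states of a trajectory of $u$ share their $m$-bit prefix tends to 0. The same holds for states taken from two independent trajectories, because $\mu$ is invariant and nonatomic. By their first and second moments, $\mu(A)$ and $Z_A(u)$ converge in probability to $2^{-j}$ and $(1-2^{-j})^{\|u\|+1}$. So $A$ exists, and it can be found by search.

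Let $E_u$ be the clopen set of states whose trajectory under $u$ avoids $A$. Let $V_{j,J}$ be the union of $A$ and all $E_u$ such that $u$ is admissible, $\|u\|\leq J$, and $2^{-j}\|u\|\geq\K(u)+j$. This set is effectively open, and
$$\mu(V_{j,J})\leq2^{1-j}+\sum_u2^{1-\K(u)-j}\leq2^{2-j}.$$
Suppose $\|v\|/\K(v)\geq(j+1)2^j$, so that $E_v\subseteq V_{j,J}$. A trajectory of $w$ either meets $A$ while $v$ is applied, or is in $E_v$ when $v$ begins. By Proposition \ref{prp:test}, $\Out(w)\gea j-\K(j)-\K(J)$. The largest such $j$ is $r-O(\log(r+2))$. If there is no such $j$, then $r=O(1)$ and the claim is trivial.

In the halving system, let $A$ be the event that the $j$ bits starting at position $2^j$ are zero. The event $\alpha_i\in A$ depends only on positions of $\alpha$ in $[2^{i+j},2^{i+j+1})$. In the free shift, let $A$ be the event that $\alpha(e)$ starts with $j$ zeros. In both cases $\mu(A)=2^{-j}$, and the events $\alpha_i\in A$ are independent along every admissible word. So (\ref{eq:hash}) holds with $J=\infty$, and $J$ need not be described.
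\end{proof}

This proves the ``only if'' part of Theorem A and the lower bound of Theorem B.

\section{Survival}
To produce trajectories without outliers, we control how a visit to a set $U$ depends on the distant past. Fix a word $v$ of length $m\geq1$. Let $Z(a,b)$ be the probability that $\alpha_a,\dots,\alpha_b$ all avoid $U$, with $Z(a,b)=1$ for $a>b$. By invariance of $\mu$, for $a\leq b$ this depends only on $v[a+1..b]$. Define
$$\Delta_U(v)=Z(0,m)Z(1,m-1)-Z(0,m-1)Z(1,m).$$
Let $G(\alpha,\beta)=[\alpha\in U]-[\beta\in U]=[\beta\notin U]-[\alpha\notin U]$. Expanding the product shows that
\begin{equation}\label{eq:pair}
2\Delta_U(v)=\iint G(\alpha_0,\beta_0)\,G(\alpha_m,\beta_m)\prod_{0<i<m}[\alpha_i\notin U][\beta_i\notin U]\;d\mu(\alpha)\,d\mu(\beta).
\end{equation}
For positive integers $M$ and $m$, let $\theta_M(m)=2^{-2m/M}/(4m^2)$.

\begin{lmm}\label{lmm:surv}
Let $\mu(U)\leq1/(8M)$. If every substring $v$ of a finite word $w$ with $\|v\|>M$ has $|\Delta_U(v)|\leq\theta_M(\|v\|)$, then $Z_U(w)>0$.
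\end{lmm}
\begin{proof}
Define $Z(a,b)$ along $w$, and let $\lambda(a,b)=1-Z(a,b)/Z(a,b-1)$. We show by induction on $m=b-a\geq0$ that $\lambda(a,b)$ is defined and at most $1/(2M)$. The induction hypothesis gives
$$Z(a+1,b-1)\geq Z(a,b-1)\geq(1-1/(2M))^m\geq2^{-m/M}.$$
If $m\leq M$, then $\lambda(a,b)\leq\mu(U)/(1-M\mu(U))\leq1/(7M)$. If $m>M$, then
$$|\lambda(a,b)-\lambda(a+1,b)|=\frac{|\Delta_U(w[a+1..b])|}{Z(a,b-1)\,Z(a+1,b-1)}\leq\frac1{4m^2}.$$
The same estimate holds for the shorter intervals that end at $b$ and are longer than $M$. Therefore
$$\lambda(a,b)\leq\frac1{7M}+\sum_{i>M}\frac1{4i^2}<\frac1{2M}.$$
Finally $Z_U(w)=\prod_b(1-\lambda(0,b))>0$.
\end{proof}

The next lemma applies this to $U_n$. That set is only enumerable, so we must count the words that violate the hypothesis at any stage of its enumeration.

\begin{lmm}\label{lmm:eff}
Each free system has a constant $c$ with the following property. Let $M$ be a power of 2. Suppose that for every clopen $U$ with $\mu(U)\leq1/(8M)$ and every $m>M$, at most $N(m)$ admissible words of length $m$ have $|\Delta_U(v)|>\theta_M(m)/2$, where $N(m)\geq1$. Let $w$ be an admissible signal whose substrings $v$ of each length $m>M$ satisfy
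$$\K(v)>\log N(m)+2m/M+c\log m.$$
Then $\Out(w)\leq\log M+3$.
\end{lmm}
\begin{proof}
Let $n=\log M+3$, and let $U^1\subseteq U^2\subseteq\dots$ be a computable sequence of clopen sets with union $U_n$. Call an admissible word $v$ of length $m>M$ \emph{forbidden} if $|\Delta_{U^t}(v)|>\theta_M(m)$ for some $t$. The forbidden words can be enumerated given $M$.

Let $\eta=\theta_M(m)/(8(m+1))$. Adding measure at most $\eta$ to $U$ changes each $Z(a,b)$ by at most $(m+1)\eta$, and so changes $\Delta_U(v)$ by at most $\theta_M(m)/2$. Group the stages $t$ by the value of $\lfloor\mu(U^t)/\eta\rfloor$. There are at most $1/\eta$ groups. A forbidden word has $|\Delta_{U^t}(v)|>\theta_M(m)/2$ at the first stage of some group. So there are at most $N(m)/\eta$ forbidden words of length $m$. Each is described by $m$, $M<m$, and its index in the enumeration, which takes $\log N(m)+2m/M+O(\log m)$ bits.

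Thus for a suitable $c$, the signal $w$ has no forbidden substring. By Lemma \ref{lmm:surv}, for every $t$ and every finite prefix of $w$, the closed set of states whose trajectory avoids $U^t$ is nonempty. These sets decrease as $t$ and the prefix grow. By compactness, some trajectory of $w$ avoids $U_n$.
\end{proof}

\section{The Halving System}
\begin{lmm}\label{lmm:bessel}
In the halving system, $\sum_{\|v\|=m}\Delta_U(v)^2\leq\mu(U)^2$ for all Borel $U$ and $m\geq1$.
\end{lmm}
\begin{proof}
We work in the space of $f\in L^2(\mu\times\mu)$ with $f(\alpha,\beta)=-f(\beta,\alpha)$. Such functions have mean zero. Let $R_bf(\alpha,\beta)=f(T_b\alpha,T_b\beta)$, and let $Q$ be multiplication by $[\alpha\notin U][\beta\notin U]$. These operators preserve the space, and Equation (\ref{eq:pair}) reads
$$2\Delta_U(v)=\langle R_{v[m]}^*Q\cdots QR_{v[2]}^*QR_{v[1]}^*G,\;G\rangle.$$
The pair $(T_0\alpha,T_0\beta)$ is independent of $(T_1\alpha,T_1\beta)$. So the isometries $R_0$ and $R_1$ have orthogonal ranges, and $\|R_0^*f\|^2+\|R_1^*f\|^2\leq\|f\|^2$. Also $Q$ is a contraction. Using this $m$ times, together with the Cauchy--Schwarz inequality, we get $\sum_v4\Delta_U(v)^2\leq\|G\|^4\leq4\mu(U)^2$.
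\end{proof}

\begin{thr}\label{thr:halving}
In the halving system, if $r=\rr(w)<\infty$, then $\Out(w)\lea r+\log(r+2)$.
\end{thr}
\begin{proof}
By Lemma \ref{lmm:bessel}, Lemma \ref{lmm:eff} applies with $N(m)=4/\theta_M(m)^2=64m^42^{4m/M}$. It then suffices that $\K(v)>6m/M+c'\log m$ for substrings of length $m>M$, where $c'$ is a constant. Every such substring has $\K(v)\geq2^{-r}m$. So we can take $M$ to be the least power of 2 above $C(r+2)2^r$, for a large constant $C$.
\end{proof}

Theorems \ref{thr:lower} and \ref{thr:halving} prove Theorem B, and Theorem A for the halving system.

\begin{exm}[Computable and Random Signals]
The first $N$ letters of a computable signal have complexity $O(\log N)$, so they force deficiency $\log N\pm O(\log\log N)$. Now let $w$ be Martin-L\"of random. Every substring $v$ of $w[1..N]$ has $\K(v)>\|v\|-O(\log N)$. For large $N$, one of these substrings is a run of $\lfloor\frac12\log N\rfloor$ zeros. Hence $\Out(w[1..N])=\log\log N\pm O(\log\log\log N)$.
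\end{exm}

\section{The Free Shift}
In the free shift each successor of a state determines all the others, so the orthogonality used in Lemma \ref{lmm:bessel} is not available. We instead model the system by a random two-sheeted cover of a finite graph. The two sheets play the roles of $\alpha$ and $\beta$ in Equation (\ref{eq:pair}).

\subsection{Finite Models}
Let $[n]_p$ be the set of $p$-tuples of distinct elements of $[n]$, with the uniform probability. Given a right action of the free group $\Gamma$ on $[n]$, let $R_gf(x)=f(xg)$ for $f\in L^2([n]_p)$. We need the following known result.

\begin{thr}[\cite{Nic94,Haa79,CGTH24}]\label{thr:model}
There are right actions of $\Gamma$ on the sets $[n]$ such that, as $n\to\infty$:
\begin{enumerate}
\item Each fixed $g\neq e$ has $o(n)$ fixed points.
\item For each fixed $p$ and each fixed set $W$ of reduced words of one length $m$, the operator $\sum_{v\in W}R_v$ has norm at most $(m+1)\sqrt{|W|}+o(1)$ on the mean zero functions in $L^2([n]_p)$.
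\end{enumerate}
\end{thr}

Indeed, let the generators act by independent uniformly random permutations. Item 1 holds in probability by \cite{Nic94}. The norm in item 2 is, in probability, at most $o(1)$ above the norm of the same sum in the regular representation. This is the strong convergence theorem of \cite{CGTH24}; see also \cite[Theorem 1.10]{Cas24}. Haagerup's inequality \cite{Haa79} bounds the latter norm by $(m+1)\sqrt{|W|}$. There are countably many conditions, so a diagonal choice satisfies them all. We fix such actions.

The \emph{path} $(x,v)$ has vertices $x_i=x\,v[1..i]$, for $0\leq i\leq\|v\|$. For $B\subseteq[n]$ let
$$\psi_v(x)=2^{-|\{0\leq i<\|v\|\,:\,x_i\notin B\}|},\qquad\varphi_B(v)=\frac1n\sum_{x\in[n]}\psi_v(x).$$
If $u$ is a substring of $v$, then $\varphi_B(v)\leq\varphi_B(u)$. If $|B|\leq n/2$ and $v$ is nonempty, then $\varphi_B(v)\leq3/4$.

\begin{lmm}\label{lmm:hit}
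For every $h>0$ there is $\gamma>0$ such that the following holds for each $m\geq1$ and all large enough $n$. For every $B\subseteq[n]$ with $|B|\leq n/2$, at most $2^{hm}$ reduced words $v$ of length $m$ have $\varphi_B(v)>2^{-\gamma m}$.
\end{lmm}
\begin{proof}
The statement is trivial for $h=\log|S|$. We assume it for $h$ and $\gamma$, and prove it for $3h/4$. Choose $\tau\in(0,1)$ and then an integer $m_0$ such that
$$\tau(2\log|S|+1)\leq h/8,\qquad\tau m_0\geq1,\qquad\sum_{m\geq m_0}(m+3)2^{-\tau m}\leq1/2.$$
Decrease $\gamma$ so that $2^{-\gamma m_0}\geq3/4$. Fix an integer $p\geq2h/(\gamma\tau)$, and let $\gamma'=\min\{\gamma\tau,\,h/(16p)\}$.

Fix a length $\ell$. Take $n$ so large that the assumption applies to all $m\leq\ell$, and fix $B$. The $o(1)$ terms below are uniform in $B$, because there are only finitely many sets of words of length at most $\ell$. Call a nonempty reduced word $u$ \emph{heavy} if $\varphi_B(u)>2^{-\gamma\|u\|}$. Heavy words are longer than $m_0$. Let $V$ be the set of reduced words of length $\ell$ with $\varphi_B(v)>2^{-\gamma'\ell}$. We must show $|V|\leq2^{3h\ell/4}$.

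Given $v\in V$, repeatedly remove the shortest heavy prefix. This gives $v=b_1\cdots b_kt$, where $t$ has no heavy prefix. From $2^{-\gamma'\ell}<\varphi_B(t)\leq2^{-\gamma\|t\|}$ we get $\|t\|<\tau\ell$, so $k\geq1$. Let $m_j=\|b_j\|$, and let $y_j$ be the prefix of $b_j$ of length $\lfloor\tau m_j\rfloor\geq\tau m_j/2$. It is a proper prefix, so it is not heavy, and
\begin{equation}\label{eq:prefix}
\varphi_B(y_j)^p\leq2^{-p\gamma\tau m_j/2}\leq2^{-hm_j}.
\end{equation}
The \emph{skeleton} of $v$ is the list $(m_1,y_1,\dots,m_k,y_k,t)$.

Fix a skeleton that occurs. Let $W_j$ be the set of heavy words of length $m_j$ that begin with $y_j$, so $|W_j|\leq2^{hm_j}$. For $x\in[n]_p$, let $\Psi_u(x)$ be the product of $\psi_u$ over the coordinates of $x$. The mean of $\Psi_u$ is $\varphi_B(u)^p+o(1)$. Regard $\Psi_u$ also as a multiplication operator. Dropping factors that are at most 1 gives the pointwise bound
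$$\Psi_v\leq\Psi_{y_1}R_{b_1}\Psi_{y_2}R_{b_2}\cdots\Psi_{y_k}R_{b_k}1.$$
The right side is nonnegative for all $(b_1,\dots,b_k)\in W_1\times\dots\times W_k$. So the sum of $\varphi_B(v)^p$ over the $v\in V$ with this skeleton is at most
$$\prod_{j=1}^k\Big\|\Psi_{y_j}\sum_{b\in W_j}R_b\Big\|+o(1).$$
Split a function into its constant and mean zero parts. By Theorem \ref{thr:model}, the $j$th factor is at most
$$|W_j|\,\|\Psi_{y_j}\|_2+(m_j+1)\sqrt{|W_j|}+o(1)\leq(m_j+2)2^{hm_j/2}+o(1).$$
Here we used (\ref{eq:prefix}) and $\Psi_{y_j}^2\leq\Psi_{y_j}$. For large $n$, the skeleton therefore contributes at most $2^{h\ell/2}\prod_j(m_j+3)$.

Given the lengths $m_j$, there are at most $|S|^{2\tau\ell}$ choices for the words $y_j$ and $t$. The sum of $\prod_j(m_j+3)$ over the possible lists of lengths is at most
$$2^{\tau\ell}\sum_{k\geq1}\Big(\sum_{m\geq m_0}(m+3)2^{-\tau m}\Big)^k\leq2^{\tau\ell}.$$
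Hence $\sum_{v\in V}\varphi_B(v)^p\leq2^{5h\ell/8}$. Each term exceeds $2^{-h\ell/16}$, so $|V|\leq2^{3h\ell/4}$.
\end{proof}

\subsection{Random Signs}
An \emph{edge} is a pair $(x,s)\in[n]\times S$, identified with $(xs,s^{-1})$. Give the edges independent uniform signs $\sigma(x,s)=\pm1$. Let $\sigma(x,v)$ be the product of the signs along the path $(x,v)$. A path is \emph{simple} if its vertices are distinct. The point of the next lemma is that the exponent of its probability bound does not shrink as $\ell$ grows.

\begin{lmm}\label{lmm:sign}
For every $\delta>0$ there are $\kappa>0$ and $\ell_0\geq1$ with the following property. Let $W$ be a set of more than $2^{\delta\ell}$ reduced words of length $\ell\geq\ell_0$, and let $n$ be large enough. For every $a:[n]\times W\to[-1,1]$ that vanishes on the paths that are not simple,
$$\Pr\left(|P_a|\geq2^{-\kappa\ell}\right)\leq2^{-\kappa n/5},\qquad\text{where }P_a=\frac1{n|W|}\sum_{x,v}a(x,v)\sigma(x,v).$$
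\end{lmm}
\begin{proof}
Take $\gamma$ from Lemma \ref{lmm:hit} with $h=\delta/2$. Let $\rho=\min\{\gamma,\delta/2,1\}/4$, $\ell_0=\lceil1/(2\rho)\rceil$, and $\kappa=\rho^2/2$. For large $n$, every $B$ with $|B|\leq n/2$ satisfies
\begin{equation}\label{eq:avg}
\frac1{|W|}\sum_{v\in W}\varphi_B(v)\leq2^{-\gamma\ell}+2^{-\delta\ell/2}\leq2^{-2\rho\ell}.
\end{equation}
Let $q$ be the largest even number not above $n/(2\ell+2)$, so $q\ell\geq n/5$ for large $n$. Draw $q$ paths independently and uniformly from $[n]\times W$. Let $C$ be the event that they are all simple and together use each edge an even number of times. Expanding the power gives $\E[P_a^q]\leq\Pr(C)$. In the event $C$, every vertex of each path also lies on another of the $q$ paths.

Mark each of the $q$ paths independently with probability $\rho$, and let $X$ be the number of marked paths. Let $B$ be the set of vertices of the unmarked paths, so $|B|\leq n/2$. Let $Y$ be the total number of visits outside $B$ that the marked paths make at times $0,\dots,\ell-1$. Condition on the marks and the unmarked paths. The marked paths are still independent and uniform, so (\ref{eq:avg}) gives
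$$\E\left[2^{2\rho\ell X-Y}\right]\leq1.$$
Now condition instead on any $q$ paths in $C$. A visit counts toward $Y$ only if its own path and another specified path are both marked. So the conditional mean of $Y$ is at most $\rho^2q\ell$, while that of $X$ is $\rho q$. By Jensen's inequality, the conditional mean of $2^{2\rho\ell X-Y}$ is at least $2^{\rho^2q\ell}$. Therefore $\Pr(C)\leq2^{-\rho^2q\ell}=2^{-2\kappa q\ell}$. Markov's inequality for $P_a^q$ now bounds the required probability by $2^{-\kappa q\ell}\leq2^{-\kappa n/5}$.
\end{proof}

\subsection{Sparse Sets}
\begin{thr}\label{thr:sparse}
For every $\delta>0$ there are $\kappa,\varepsilon>0$ and $\ell_0$ such that the following holds in the free shift. If $U$ is clopen, $\mu(U)\leq\varepsilon$, and $\ell\geq\ell_0$, then at most $2^{\delta\ell}$ reduced words $v$ of length $\ell$ have $|\Delta_U(v)|>2^{-\kappa\ell}$.
\end{thr}
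\begin{proof}
Take $\kappa$ and $\ell_0$ from Lemma \ref{lmm:sign}. Choose $\varepsilon<1/4$ with $2H(2\varepsilon)<\kappa/5$, where $H$ is the binary entropy function. Suppose that for some $U$ and $\ell$, the set $W$ of such words has more than $2^{\delta\ell}$ elements.

Membership in $U$ depends only on the restriction of a state to a ball of some radius $R$ about $e$. Call $x\in[n]$ \emph{good} if $g\mapsto xg$ is injective on the ball of radius $R+\ell$. By Theorem \ref{thr:model}, all but $o(n)$ points are good. Paths from good points along words of $W$ are simple.

Choose random signs, and let $\Gamma$ act on $[n]\times\{\pm1\}$ by $(x,j)s=(xs,\,j\sigma(x,s))$. Give each point $z$ of this set an independent uniform label $\xi(z)\in\IS$. Define the state $\alpha^z$ by $\alpha^z(g)=\xi(zg)$, so that $T_v\alpha^z=\alpha^{zv}$. Let $u(z)=[\alpha^z\in U]$ and $f(x)=u(x,1)-u(x,-1)$. At the pair $(\alpha^{(x,1)},\alpha^{(x,-1)})$, the integrand of (\ref{eq:pair}) equals $\sigma(x,v)$ times
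\begin{equation}\label{eq:coef}
f(x_0)f(x_\ell)\prod_{0<i<\ell}[u(x_i,1)=u(x_i,-1)=0].
\end{equation}
For good $x$, let $a_u(x,v)$ be (\ref{eq:coef}) multiplied by the sign of $\Delta_U(v)$. For other $x$, let $a_u(x,v)=0$. The function $a_u$ depends on the signs and labels only through $u$.

For good $x$ and any choice of signs, the restrictions of $\alpha^{(x,1)}$ and $\alpha^{(x,-1)}$ to the ball of radius $R+\ell$ are independent and uniform. So $a_u(x,v)\sigma(x,v)$ has mean $2|\Delta_U(v)|$. Thus $\E[P_{a_u}]\geq2\cdot2^{-\kappa\ell}-o(1)$. Since $P_{a_u}\leq1$,
\begin{equation}\label{eq:planted}
\Pr\left(P_{a_u}\geq2^{-\kappa\ell}\right)\geq2^{-\kappa\ell}-o(1).
\end{equation}
Given the signs, each $u(z)$ is uncorrelated with all but a bounded number of the others. So $\sum_zu(z)$ has conditional mean at most $2\varepsilon n+o(n)$ and conditional variance $O(n)$. With probability $1-o(1)$, the function $u$ has at most $4\varepsilon n$ ones.

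There are at most $2^{2nH(2\varepsilon)}$ such functions. Apply Lemma \ref{lmm:sign} to each of them and take the union bound. The probability in (\ref{eq:planted}) is then at most $2^{2nH(2\varepsilon)-\kappa n/5}+o(1)=o(1)$. This is a contradiction, because $\ell$ is fixed as $n\to\infty$.
\end{proof}

\begin{thr}\label{thr:free}
In the free shift, every reduced shift-complex signal $w$ has $\Out(w)<\infty$.
\end{thr}
\begin{proof}
Since $\rr(w)<\infty$, there is $\delta>0$ with $\K(v)\geq2\delta\|v\|$ for all substrings $v$ of $w$. Take $\kappa$, $\varepsilon$, and $\ell_0$ from Theorem \ref{thr:sparse}, and $c$ from Lemma \ref{lmm:eff}. Let $M\geq\max\{\ell_0,1/(8\varepsilon)\}$ be a power of 2 so large that for all $m>M$,
$$2^{-\kappa m}\leq\theta_M(m)/2\qquad\text{and}\qquad2m/M+c\log m<\delta m.$$
Then Lemma \ref{lmm:eff} applies with $N(m)=2^{\delta m}$.
\end{proof}

This completes the proof of Theorem A.

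\section{Amenable Systems}\label{sec:amen}
A reversible system defines a graph in which $\alpha$ is adjacent to each $T_s\alpha$. An \emph{$N$-barrier} is a Borel set whose complement has no connected component of more than $N$ states. Equivalently, it meets every trajectory with more than $N$ distinct states. The system is amenable exactly when for each $\varepsilon>0$ there are $N$ and an $N$-barrier of measure less than $\varepsilon$ \cite{CFW81,KM04}. This property is also called hyperfiniteness, and it is the only form of amenability we use.

For a Borel set $A$, let $X_N(A)$ be the union of the components of the complement of $A$ that have more than $N$ states. The set $A\cup X_N(A)$ is always an $N$-barrier.

\begin{lmm}\label{lmm:barrier}
In a decidable reversible system there is an algorithm that, given $N$ and a rational $\varepsilon$, outputs an effectively open $N$-barrier of measure less than $\varepsilon$ if some $N$-barrier of measure less than $\varepsilon$ exists. Otherwise it does not halt.
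\end{lmm}
\begin{proof}
By traversing a spanning tree, $\alpha\in X_N(A)$ if and only if some trajectory from $\alpha$ with at most $2N$ steps avoids $A$ and has more than $N$ distinct states. So for clopen $A$, the set $A\cup X_N(A)$ is built by finitely many unions and intersections from clopen sets and sets $\{\alpha:T_u\alpha\neq T_v\alpha\}$. The latter are effectively open with computable measure, so they can be effectively approximated in measure by clopen sets. Hence $A\cup X_N(A)$ is effectively open and has computable measure, uniformly in $A$ and $N$.

The algorithm searches for a clopen $A$ that makes this measure less than $\varepsilon$. If $B$ is an $N$-barrier, then $X_N(A)\subseteq\bigcup_{\|u\|\leq2N}T_u^{-1}(B\setminus A)$. So if $\mu(B)<\varepsilon$, every clopen $A$ close enough to $B$ in measure succeeds.
\end{proof}

\begin{thr}[Theorem C]\label{thr:amen}
A decidable reversible system is amenable if and only if it has no trajectory of bounded deficiency through infinitely many states.
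\end{thr}
\begin{proof}
Suppose the system is amenable. Given $j$, run Lemma \ref{lmm:barrier} for all $N$ in parallel to get an effectively open barrier $V_j$ of measure less than $2^{-j}$. A trajectory through infinitely many states meets every $V_j$. By Proposition \ref{prp:test}, its deficiency is unbounded.

Conversely, suppose there is no such trajectory. Then all components of the complement of $U_n$ are finite. So $X_N(U_n)$ decreases to the empty set as $N\to\infty$. For large $N$, the barrier $U_n\cup X_N(U_n)$ has measure less than $2^{1-n}$.
\end{proof}

\section{Group Actions}
In this section $\Gamma$ is an infinite group with solvable word problem and finite symmetric generating set $S$. The system is a right action $T_s\alpha=\alpha s$, in which each $g\neq e$ fixes only a null set. Such a system is reversible and decidable. The maximum defining $\Phi(N)$ is attained on a connected set containing $e$, so $L$ is computable. Also $\Phi(N)\geq1$. The next lemma is a quantitative form of arguments from \cite{BLPS99}.

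\begin{lmm}\label{lmm:iso}
There is an $N$-barrier of measure less than $3|S|/\Phi(N)$. For every Borel set $B$, the complement of $X_N(B)$ has measure at most $2\Phi(N)\mu(B)$.
\end{lmm}
\begin{proof}
Let $F$ attain $\Phi(N)$. Give the $m$-bit strings independent uniform labels in $[0,1]$, and give each state the label of its prefix. Let $c(\alpha)$ be the state $\alpha f^{-1}$, $f\in F$, of least label, with ties broken by a fixed order on $F$. The fiber $c^{-1}(\beta)$ lies in $\beta F$. So $A=\{\alpha:c(\alpha)\neq c(\alpha s)\text{ for some }s\in S\}$ is an $N$-barrier.

Suppose the states $\alpha g$, for $g\in F^{-1}\cup SF^{-1}$, have distinct $m$-bit prefixes. Then $c(\alpha)\neq c(\alpha s)$ only if the least label over $F^{-1}\cup sF^{-1}$ falls in the symmetric difference of these two sets. Hence
$$\Pr(\alpha\in A)\leq\sum_{s\in S}\frac{|F^{-1}\triangle sF^{-1}|}{|F|}=\frac{2|\partial F|}{|F|}=\frac{2|S|}{\Phi(N)}.$$
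The measure of the other $\alpha$ tends to 0 as $m\to\infty$. So some $m$ and some labeling prove the first claim.

For the second claim, let $Y$ be the complement of $B\cup X_N(B)$, and let $b(\alpha)=|\{s:\alpha s\in B\}|$. Almost every component in $Y$ is a copy of a set $F\subset\Gamma$ with $|F|\leq N$. The average of $b$ over it is $|\partial F|/|F|\geq|S|/\Phi(N)$. The action preserves $\mu$, so averaging over finite components preserves integrals. Therefore $|S|\mu(Y)/\Phi(N)\leq\int b\,d\mu=|S|\mu(B)$, and $\mu(Y\cup B)\leq2\Phi(N)\mu(B)$.
\end{proof}

\begin{thr}[Theorem D]\label{thr:group}
Every trajectory with more than $N$ distinct states has a state with $\D\gea L(N)-\K(L(N))$. For each random $\alpha$ there are a constant $c$ and a trajectory from $\alpha$ through infinitely many states such that, for all $N$, its first $N$ distinct states have $\D\leq L(N)+c$.
\end{thr}
\begin{proof}
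Given a value $j$ of $L$, compute the least $N_j$ with $L(N_j)=j$. Lemmas \ref{lmm:barrier} and \ref{lmm:iso} give an effectively open $N_j$-barrier of measure less than $3|S|2^{-j}$. For $j=L(N)$ it is also an $N$-barrier. The first claim follows from Proposition \ref{prp:test}.

For the second claim, let $G_{n,N}$ be the set of $\alpha$ such that $\alpha F$ meets $U_n$ for every connected $F\subset\Gamma$ with $e\in F$ and $|F|=N+1$. These sets are uniformly effectively open and increase with $N$. On states with trivial stabilizer, $G_{n,N}$ agrees with the complement of $X_N(U_n)$. So $\mu(G_{n,N})\leq2^{L(N)+2}\mu(U_n)$ by Lemma \ref{lmm:iso}. For $c\geq0$, let $V_c$ be the union of the $G_{n,N}$ with $L(N)\leq n-c$. Then
$$\mu(V_c)\leq2^{2-c}\sum_{n\geq0}2^n\mu(U_n)\leq2^{3-c}\int2^{\D}d\mu\leq2^{3-c}.$$
So a random $\alpha$ lies outside some $V_c$. Its stabilizer is trivial, since the fixed points of each $g\neq e$ form an effectively closed null set.

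Let $C_n$ be the component of $\alpha$ in the complement of $U_n$, or the empty set if $\alpha\in U_n$. These sets increase with $n$, and $|C_{L(N)+c}|>N$ for all $N$. The trajectory tours $C_0,C_1,C_2,\dots$ in order, staying inside $C_n$ until it has visited all of it. If some $C_n$ is infinite, it explores that set forever. Its first $N$ distinct states lie in $C_{L(N)+c}$.
\end{proof}

\begin{cor}
If $\Gamma$ has polynomial growth of degree $d$, then $L(N)=\frac1d\log N\pm O(1)$. Otherwise $L(N)=o(\log N)$.
\end{cor}
\begin{proof}
If the ball of radius $R$ has at least $2N$ elements, then $\Phi(N)=O(R)$ \cite{CS93}. By \cite{Bas72,Gro81,DW84}, either the balls have $\Theta(R^d)$ elements for an integer $d\geq1$, or their size divided by $R^d$ tends to infinity for every $d$. This gives the upper bounds. In the first case, some ball of radius between $R/2$ and $R$ has boundary $O(R^{d-1})$, which gives the lower bound.
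\end{proof}

\begin{exm}[Tapes]
Let a state be a $d$-dimensional binary tape as seen from a head that can only move. The forced deficiency among $N$ distinct states is $\frac1d\log N$, up to $O(\log\log N)$. Now let the tape be one-dimensional, and let the head also flip the scanned bit. The acting group is the lamplighter group. It has exponential growth, so $\Phi(N)=O(\log N)$. Confining the head and the flips to $R$ cells gives a set of size $R2^R$ with boundary $2^{R+1}$. So $L(N)=\log\log N\pm O(1)$. Writing on the tape reduces the outliers, but no sequence of moves through infinitely many states keeps them bounded.
\end{exm}

\subsection{Necessity of Decidability}
\begin{prp}
There is an amenable reversible system with a trajectory of bounded deficiency through infinitely many states.
\end{prp}
\begin{proof}
Let $\Gamma$ be free of rank 2, so that $\Phi$ is bounded. Take a computable sequence of finite quotients $Q_j$ of $\Gamma$ such that each $g\neq e$ is nontrivial in all but finitely many of them. Identify $Q_j$ with at least half of the strings of some length $m_j$. Let $\Gamma$ act on these strings by multiplication and fix the other strings of that length.

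Let $\Omega_t$ be a computable approximation to Chaitin's random sequence $\Omega$. A state is a pair $(y,z)$, where $y\in\IS$ and $z$ is an array of blocks $z_{j,t}\in\{0,1\}^{m_j}$. The measure is uniform. A generator fixes $y$. It acts on $z_{j,t}$ if $t$ is the least number $t\geq j$ with $y[1..j]=\Omega_t[1..j]$, and otherwise fixes this block. These maps are total, computable, invertible, and measure preserving.

If $y\neq\Omega$, only finitely many blocks are acted on. So almost every orbit is finite, and the system is amenable. On the fiber $y=\Omega$, one block is acted on for each $j$, so the action on $z$ is almost everywhere free. The function $y\mapsto\int2^{\D(y,z)}dz$ is lower semicomputable and integrable, so it is finite at $\Omega$. Hence the measure of $B_n=\{z:\D(\Omega,z)>n\}$ tends to 0. The second claim of Lemma \ref{lmm:iso} uses no computability, so it applies to this fiber. Since $\Phi$ is bounded, for large $n$ the complement of $B_n$ has an infinite component.
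\end{proof}

\section{Discussion}
The results of \cite{Eps22a,Eps22b} explain outliers by a lack of information about the halting sequence. The theorems above show where that assumption is needed. In decidable amenable reversible systems it is not needed at all. In the halving system and the free shift it need only be made about the admissible signal, and what matters about the signal is the compressibility of its substrings.

Two questions remain open. First, the proof of Theorem \ref{thr:free} bounds $\Out(w)$ by a function of $\rr(w)$, but it does not show that the formula of Theorem B holds for the free shift. Second, because of the term $\K(J)$ in Theorem \ref{thr:lower}, we have not shown that shift-complexity is necessary for bounded deficiency in every free system. Systems with no independence, such as profinite actions of the free group, may admit further signals.

\end{document}
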